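# Long Horizons Cost a Square Root in Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of learning a two-player zero-sum Markov game depends on its horizon $H$. The transitions are the same at every step and linear in $d$ known features, and the total reward lies in $[0,1]$. We measure cost in episodes, that is, in blocks of $H$ transitions. For linear MDPs with stationary rewards, this cost is known to be polylogarithmic in $H$. We show that a game whose only reward is a known payoff at the last step can require $\Omega(\sqrt H/\varepsilon^2)$ episodes, even with a simulator and with $d=O(\log^2H)$. The same games force regret $\Omega(H^{1/4}\sqrt K)$ over $K\ge\sqrt H$ episodes. With a simulator the exponent is exact: $\tilde O(d^5\sqrt H/\varepsilon^2)$ episodes suffice for arbitrary step-dependent rewards, at every accuracy. When the rewards are also the same at every step, $\tilde O(d^7/\varepsilon^2)$ episodes suffice. Both upper bounds replace the variance in the usual analysis, the first by a fourth moment and the second by a first moment.

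## 1 Introduction

This paper concerns the role of the planning horizon in learning *zero-sum Markov games* [16]. Play lasts $H$ steps. At step $h$, in state $s$, a maximizer and a minimizer simultaneously choose actions $a$ and $b$. Writing $z=(s,a,b)$, the minimizer pays a known reward $r_h(z)\ge0$, and the next state is drawn from an unknown distribution $P_z$. The game is *linear* [9, 20] if
$$P_z(x)=\langle\phi(z),\mu(x)\rangle$$
for a known feature map $\phi$ and an unknown map $\mu$, both with values in $\mathbb R^d$. Neither depends on $h$. The learner seeks an *$\varepsilon$-equilibrium*, namely policies $(\pi,\sigma)$ such that
$$V_1^{\dagger,\sigma}(s)-V_1^{\pi,\dagger}(s)\le\varepsilon\qquad\text{for all }s,$$
where $\dagger$ denotes a best response.

To compare different horizons, Jiang and Agarwal [8] proposed to normalize the total reward to one and to count episodes. They asked whether a polynomial dependence on $H$ is then unavoidable. For a single agent in a stationary environment the answer is no, in tabular MDPs [19, 22], linear mixture MDPs [25] and linear MDPs [23]. Bounds of this kind are called *horizon-free*. In contrast, when the transitions change at every step, the number of episodes must grow linearly in $H$ [12]. To our knowledge, it was not known where linear games with stationary transitions lie between these extremes.

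**Contributions.** We determine the dependence on $H$ and $\varepsilon$, up to logarithmic factors, for learners with a simulator. The table gives the number of simulator calls divided by $H$.

| Rewards | Lower bound | Upper bound |
|---|---|---|
| Step-dependent, or paid only at step $H$ | $\Omega(\sqrt H/\varepsilon^2)$ (Theorem 1) | $\tilde O(d^5\sqrt H/\varepsilon^2)$ (Theorem 5) |
| The same at every step | $\Omega(1/\varepsilon^2)$ (standard) | $\tilde O(d^7/\varepsilon^2)$ (Theorem 8) |

The lower bound also applies to online learners. It shows that stationary linear transitions alone do not make learning horizon-free. In our construction, about $\sqrt H$ almost unrelated estimation problems share six features, and the opponent presents them in turn.

The matching upper bound rests on a general estimation result (Theorem 4). With $N$ samples, one can estimate $P_zf$ for exponentially many pairs $(z,f)$ at once, with error about $(P_zf^4)^{1/4}N^{-1/2}+N^{-2/3}$.

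For stationary rewards we use a different property of low-rank dynamics. The *absolute* increments of a bounded value martingale have expected sum $O(d\log H)$ (Lemma 6). We combine this with an estimator whose error scales with the mean absolute deviation, and whose cost scales with the path-length of the sequence of value functions.

**Related Works.** The closest work is that of Zhang, Lee, Chen and Du [23], who prove $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ regret for linear MDPs with stationary rewards. They bound the total variation of the sequence of optimal value functions in terms of $d$, and Section 5 uses a version of this observation. Other horizon-free results include [13, 19, 22, 25, 26], and [24] gives a recent comparison. These works treat a single agent.

With a simulator, sharp horizon dependence is known for discounted tabular games [18, 21] and for tabular games with step-dependent transitions [12]. Games with linear structure are studied in [4, 7, 20]. The first and last of these give episode counts polynomial in $H$, and [7] treats discounted games. Variance-weighted regression with a simulator is developed for linear MDPs in [11].

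We borrow several techniques. Lemma 3 is a form of the total-variance argument of [2]. The exchangeability bound on leverage scores follows [5]. Monotone pessimistic value iteration comes from [17], and capping its steps comes from [10]. The telescoping estimator is an instance of multilevel Monte Carlo [6]. Treating a sequence as a function of time, and charging all its scales equally in order to pay only for its path-length, is a technique from dynamic regret minimization [14, 15].

## 2 Preliminaries

**Notations.** The state space $\mathcal S$ and the action sets are finite but arbitrarily large, and action sets may depend on the state. We write $\mathcal Z$ for the set of triples $z=(s,a,b)$. For $f:\mathcal S\to\mathbb R$, let
$$P_zf=\sum_xP_z(x)f(x),\qquad \operatorname{Var}_zf=P_z(f-P_zf)^2,\qquad D_zf=P_z|f-P_zf|.$$
For $Q:\mathcal Z\to\mathbb R$, let $\operatorname{val}_sQ$ be the value of the matrix game $Q(s,\cdot,\cdot)$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $H$, the inverse accuracy and the inverse failure probability. No bound depends on $|\mathcal Z|$. We assume $H\ge2$.

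**Values and simulators.** Let $V_h^{\pi,\sigma}(s)$ be the expected sum of rewards from step $h$ onward, starting at $s$, and let $V^*_h$ be the minimax value. We assume that
$$r_h\ge0\qquad\text{and}\qquad V_h^{\pi,\sigma}(s)\le1\quad\text{for all }h,s,\pi,\sigma.\tag{1}$$
A simulator call at $z$ returns an independent sample from $P_z$.

**Anchors.** Every finite spanning subset of $\mathbb R^d$ contains a *barycentric spanner*: $d$ elements that express every element with coefficients in $[-1,1]$ [1]. We may assume that the features span $\mathbb R^d$. Fix triples $z^\circ_1,\dots,z^\circ_d$, called *anchors*, whose features form a spanner.

For the upper bounds we use coordinates in which $\phi(z_i^\circ)=e_i$. Then $\phi(z)\in[-1,1]^d$ and $P_z=\sum_i\phi_i(z)P_{z_i^\circ}$. In particular,
$$P_z\le\rho:=\sum_{i=1}^dP_{z_i^\circ}\quad\text{for all }z,\qquad\rho(\mathcal S)=d.\tag{2}$$

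## 3 A Polynomial Lower Bound

We first describe the hard games. Let $p_1,\dots,p_m$ be pairwise coprime integers whose product $J$ lies in $[\sqrt H/2,\sqrt H]$ and whose sum is $O(\log^2H)$. Let $t=\lceil J^{1/3}\rceil$, and choose distinct points $u_j$, for $j\in\mathbb Z_J$, from the grid $\{0,1/t,\dots,(t-1)/t\}^3$. Put $\gamma=1/(16H)$ and fix $\Delta\in(0,1/2]$. The unknown parameter is a sign vector $\omega\in\{\pm1\}^J$.

There are *playing states* $o$ and $x_j^\pm$ for $j\in\mathbb Z_J$. There are also *clock states* $(k,l)$ for $k\le m$ and $l\in\mathbb Z_{p_k}$. Play starts at $o$, and the rules are as follows.

- At a playing state, the minimizer chooses a pair $(i,k)$ with $i\in\mathbb Z_J$ and $k\le m$.
- The maximizer may choose a sign $a\in\{\pm1\}$. For each $j$, the next state is then $x_j^\pm$ with probability
$$\frac{\|u_i-u_j\|^2}{12J}+\gamma(1\pm\Delta\,\omega_ja),\tag{3}$$
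and it is $o$ with the remaining probability.
- At $x_j^+$ the maximizer may instead *claim*. The next state is then $(k,\,j\bmod p_k)$.
- The clock state $(k,l)$ moves to $(k,l-1)$.
- The maximizer receives $1$ if the transition at step $H$ enters a state $(k,0)$. All other rewards are zero.

Let $j(h)=(H-h)\bmod J$. A claim at $x_j^+$ at step $h$ wins against every $k$ exactly when $j=j(h)$. The minimizer therefore plays $i=j(h+1)$ to make the next winning state unlikely. The maximizer then needs to know $\omega_{j(h+1)}$.

By (3), every such transition depends on all $J$ signs. However, when $j\ne i$, the first term adds enough noise to hide most of the effect of $\omega_j$. One sample thus carries, up to a constant, only as much information as a sample from a single one of the $J$ problems.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $H\ge10^6$, $0<\varepsilon\le1/2000$ and $\Delta=1000\varepsilon$. The games above satisfy (1), and their transitions and rewards are linear in common features of dimension $d=O(\log^2H)$. They share an optimal policy $\sigma^\circ$ for the minimizer.*

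*Suppose an algorithm makes at most $N$ simulator calls and outputs a possibly history-dependent policy $\pi$. If, for every $\omega$,*
$$V_1^{\pi,\sigma^\circ}(o)\ge V_1^*(o)-\varepsilon$$
*with probability at least $3/4$, then $N\ge cH^{3/2}/\varepsilon^2$.*

The proof is in Appendix A. The maximizer's policy in any $\varepsilon$-equilibrium satisfies the displayed inequality. Since an episode can be simulated with $H$ calls, we also obtain a regret bound.

**Corollary 2.** *Let $H\ge10^6$ and $K\ge1$. For every online algorithm, there is a game of the above form on which its policies $\pi_1,\dots,\pi_K$ satisfy*
$$\mathbb E\sum_{k=1}^K\Big(V_1^*(o)-V_1^{\pi_k,\sigma^\circ}(o)\Big)=\Omega\big(\min\{K,\;H^{1/4}\sqrt K\}\big).$$

**Remark.** If the known rewards need not be linear, the clocks can be removed. Let a claim pay $\mathbf 1\{j=j(h)\}$ at once and lead to an absorbing state. The same proof then applies with $d=7$. Taking $J=1$ in this variant makes the rewards stationary, and gives the standard bound $N=\Omega(H/\varepsilon^2)$ for small $\varepsilon$.

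## 4 Step-dependent Rewards

We now show that $H^{3/2}$ is the right order for the number of calls. The following lemma identifies the accuracy that backward induction needs. All proofs for this section are in Appendix B.

**Lemma 3.** *Let $0<\kappa\le1/8$ and $V_{H+1}=0$. For $h=H,\dots,1$, suppose that $F_h:\mathcal Z\to[0,1]$ satisfies*
$$|F_h(z)-P_zV_{h+1}|\le\kappa\big(\operatorname{Var}_zV_{h+1}+14/H\big)\quad\text{for all }z,\tag{4}$$
*and set $V_h(s)=\min\{1,\operatorname{val}_s(r_h+F_h)\}$. Let $\pi_h(s)$ and $\sigma_h(s)$ be optimal strategies in this matrix game. Then $(\pi,\sigma)$ is a $68\kappa$-equilibrium.*

**Example (tabular games).** Draw $n$ samples at every triple. Bernstein's inequality for each entry, followed by Cauchy–Schwarz, bounds the error of the empirical mean by $\tilde O(\sqrt{|\mathcal S|\operatorname{Var}_zV/n}+|\mathcal S|/n)$ for all $V$ with values in $[0,1]$. Here the logarithms include $|\mathcal Z|$. So (4) holds with $n=\tilde O(|\mathcal S|H/\kappa^2)$, whatever the rewards. The effect in Theorem 1 is therefore specific to function approximation.

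In a linear game we cannot sample at every triple. Regression on the anchors does not solve the problem, because a function with small variance at $z$ can have large variance at every anchor.

Our remedy is to let the regression weights depend on the *observed next state*. Take triples $z_t$ with features $\phi_t$, weight functions $w_t:\mathcal S\to[1,\infty)$, and samples $x_t\sim P_{z_t}$. Define
$$\Lambda(x)=\sum_tw_t(x)\phi_t\phi_t^\top,\qquad \widehat P_zg=\sum_tw_t(x_t)\,\phi(z)^\top\Lambda(x_t)^{-1}\phi_t\;g(x_t).\tag{5}$$
This estimator is unbiased for any fixed weights. We give $z_t$ a large weight on states that matter to some query but are rare under $P_{z_t}$.

**Theorem 4.** *Let $\mathcal Q$ be a finite set of pairs $(z,f)$ with $f:\mathcal S\to[-1,1]$, and let $\beta,\delta\in(0,1)$. There is a procedure that makes*
$$O\Big(\frac{d^3}{\beta^2}\,\log\frac2\beta\,\log^2\frac{2|\mathcal Q|}{\beta\delta}\Big)$$
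*simulator calls and returns an interval for each $(z,f)\in\mathcal Q$. With probability at least $1-\delta$, every interval contains the corresponding $P_zf$ and has radius at most*
$$2\beta\big((P_zf^4)^{1/4}+\beta^{1/3}\big).$$

We apply the theorem to a net of all centered value functions that backward induction could produce. For these functions the fourth moment is at most the second. Taking $\beta=\kappa H^{-3/4}$ then yields (4).

**Theorem 5.** *Let $\varepsilon,\delta\in(0,1)$. For every linear Markov game satisfying (1), an $\varepsilon$-equilibrium in Markov policies can be found with probability at least $1-\delta$ using $\tilde O(d^5H^{3/2}/\varepsilon^2)$ simulator calls.*

## 5 Stationary Rewards

Suppose now that $r_h=r$ for all $h$. In this section we index values and policies by the number $n$ of steps remaining. The optimal values increase with $n$, which excludes the periodic clocks of Section 3.

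Monotonicity does not by itself give a variance bound. A value function for one horizon may oscillate along play that is optimal for another, since the two players push it in opposite directions. We avoid the need for such a bound by working with absolute deviations. All proofs for this section are in Appendix C.

### 5.1 Controlling Absolute Deviations

Let $\psi$ be the even convex function with $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(|y|+1/H)$. On $[-1,1]$ it is $\lambda$-Lipschitz, where $\lambda=\ln(1+H)$. For $V:\mathcal S\to[0,1]$, define
$$\Phi_V(y)=\sum_x\rho(x)\,\psi\big(y-V(x)\big),\qquad y\in[0,1].$$
This function is convex and $d\lambda$-Lipschitz, and it takes values in $[0,d\lambda]$. It is used only in the analysis.

**Lemma 6.** *For every $V:\mathcal S\to[0,1]$ and every $z$,*
$$P_z\Phi_V(V)-\Phi_V(P_zV)\ \ge\ \tfrac14\big(D_zV-1/H\big).$$

To interpret the lemma, suppose that $V(s_1),\dots,V(s_{H+1})$ is a martingale under a fixed pair of deterministic policies. Summing the inequality shows that its absolute increments have expected sum at most $4d\lambda+1$. For a general bounded martingale this sum can be of order $\sqrt H$.

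### 5.2 Estimation Along a Path

Lemma 6 lets us tolerate errors proportional to $D_zV$. This accuracy is inexpensive along a sequence of functions with small path-length.

**Proposition 7.** *Let $\eta,\delta\in(0,1)$ and $B\ge1$. Functions $V_0,\dots,V_{H-1}:\mathcal S\to[0,1]$ are revealed one at a time and may depend on earlier samples. Suppose that $\sum_n\|V_n-V_{n-1}\|_\infty\le B$. There is a procedure that makes $\tilde O(Bd^4H/\eta^2)$ simulator calls in total and outputs a function $F_n$ upon receiving $V_n$. With probability at least $1-\delta$, for all $n$ and $z$,*
$$\max\big\{0,\;P_zV_n-\eta(D_zV_n+1/H)\big\}\le F_n(z)\le P_zV_n.$$

The idea is to separate the deviations of $V_n$ from its mean by size. The component at scale $\ell$ needs to be re-estimated only when the sequence has moved by $\ell$, which happens about $B/\ell$ times. Each re-estimation costs about $H\ell$ samples, up to factors of $d$ and $1/\eta$. Every scale therefore costs about $BH$.

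It remains to keep the path-length of the computed values small. We do so by capping each step at an upper estimate of the previous step's size under $\rho$.

> **Algorithm 1: Capped pessimistic value iteration**
>
> Set $V_0=0$ and $c_0=1$. For $n=0,\dots,H-1$:
>
> 1. If $n\ge1$, sample the anchors to find $c_n\in[3\Delta_n+1/H,\;12\Delta_n+10/H]$, where $\Delta_n=\rho(V_n-V_{n-1})$.
> 2. Obtain $F_n$ from Proposition 7.
> 3. At each state $s$, let $v=\operatorname{val}_s(r+F_n)$, with optimal strategies $\pi'$ and $\sigma'$.
> 4. Let $V_{n+1}(s)$ be $v$ clipped to $[V_n(s),\,V_n(s)+c_n]$.
> 5. Set $\pi_{n+1}(s)=\pi'$ if $v\ge V_n(s)$, and $\pi_{n+1}(s)=\pi_n(s)$ otherwise.
> 6. Set $\sigma_{n+1}(s)=\sigma'$ if $v\le V_n(s)+c_n$, and $\sigma_{n+1}(s)=\sigma_n(s)$ otherwise.

**Theorem 8.** *Let $\varepsilon,\delta\in(0,1)$, and consider a linear Markov game with stationary rewards satisfying (1). Run Algorithm 1 with $B=23d$ and $\eta=\varepsilon/(24d\lambda)$. It makes $\tilde O(d^7H/\varepsilon^2)$ simulator calls and, with probability at least $1-\delta$, returns an $\varepsilon$-equilibrium.*

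## 6 Discussion

With a simulator, the horizon dependence of linear zero-sum games with stationary transitions is now determined up to logarithmic factors. Nonnegative stationary rewards allow horizon-free learning. A terminal payoff can cost a factor $\sqrt H$, and no schedule of rewards costs more.

Several questions remain. The lower bound holds for online learners, but both upper bounds use a simulator, and we do not know whether they can be matched online. We have not optimized the powers of $d$. The procedure behind Theorem 5 enumerates a net of size exponential in $d$, so it is not computationally efficient. Finally, our construction uses both an opponent and a terminal payoff. Theorem 8 shows that the opponent alone causes no polynomial cost, and we leave open whether the terminal payoff alone can.

## A Proofs for Section 3 (A Polynomial Lower Bound)

### A.1 Proof of Theorem 1

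**Step 1. The games are linear.** Take the longest initial run of odd primes whose product is at most $\sqrt H$. Append the largest power of two that keeps the product at most $\sqrt H$. Then $J\ge\sqrt H/2$. By Chebyshev's lower bound on products of primes, the first omitted odd prime is $O(\log H)$. It exceeds every chosen modulus, so $\sum_kp_k=O(\log^2H)$.

The probabilities in (3) are nonnegative and sum to at most $1/2+2J\gamma<1$. They are linear in
$$(1,\;u_i,\;\|u_i\|^2,\;a)\in\mathbb R^6,$$
and so is the remaining probability. Use these six coordinates for the sign actions. Add one coordinate for each clock state, and give every deterministic transition the unit vector of its target. The reward $r_H$ is the sum of the coordinates of the states $(k,0)$. Hence $d=6+\sum_kp_k$, and every trajectory has total reward $0$ or $1$.

**Step 2. Values.** Call $x^+_{j(h)}$ the *winning state* at step $h$. A claim at $x_j^+$ at step $h$, against the index $k$, pays $1$ exactly when $j\equiv H-h\pmod{p_k}$. By the Chinese remainder theorem, every claim at a non-winning state is refuted by some $k$.

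Let $\sigma^\circ$ choose $i=j(h+1)$, together with a refuting $k$ whenever one exists. Against $\sigma^\circ$, the sign $a$ reaches the next winning state with probability $\gamma(1+\Delta\omega_{j(h+1)}a)$. By backward induction, the best-response value is $1$ at the winning state and
$$W_h=1-\big(1-\gamma(1+\Delta)\big)^{H-h}\le 3/32$$
at the other playing states.

The maximizer guarantees these values by playing $a=\omega_{j(h+1)}$ and claiming at winning states, since other choices of $i$ only increase (3). Thus $\sigma^\circ$ is optimal and $V_1^*(o)=W_1$.

Now consider a non-winning playing state at a step $h\le H/2$. Against $\sigma^\circ$, the wrong sign has action gap
$$2\gamma\Delta(1-W_{h+1})\ge\gamma\Delta,$$
and a claim has action gap
$$W_h\ge1-e^{-1/32}\ge1/33.$$
By telescoping, $V_1^*(o)-V_1^{\pi,\sigma^\circ}(o)$ equals the expected sum of the action gaps along the episode.

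**Step 3. Information in one sample.** Let $\omega^{j}$ be $\omega$ with coordinate $j$ flipped. For a sign action played against $i$, this flip exchanges two probabilities $y\pm\gamma\Delta$, where $y=\gamma+\|u_i-u_j\|^2/(12J)$. The resulting relative entropy is
$$2\gamma\Delta\ln\frac{y+\gamma\Delta}{y-\gamma\Delta}\le\frac{8\gamma^2\Delta^2}{y}.$$
At most $26l^2$ grid points lie at $\ell_\infty$ distance $l/t$ from $u_i$. Therefore
$$\sum_{j\ne i}\|u_i-u_j\|^{-2}\le26t^3\le208J.$$
Deterministic transitions carry no information. Using $J^2\gamma\le1/16$, we obtain for every triple $z$ that
$$\sum_j\operatorname{KL}\big(P_z^\omega\,\|\,P_z^{\omega^j}\big)\le8\gamma^2\Delta^2\Big(\frac1\gamma+2496J^2\Big)\le\frac{80\Delta^2}{H}.\tag{6}$$

**Step 4. Reduction to testing.** Run the algorithm, and then play one episode of $\pi$ against $\sigma^\circ$. Let $\mathbb P_\omega$ be the law of this experiment, which uses at most $N+H$ samples. Suppose that
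$$N+H\le\frac{JH}{1000\Delta^2}.\tag{7}$$
By the chain rule and (6), the average over $j$ of $\operatorname{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})$ is at most $0.08$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.2$.

Let $T=J\lfloor H/(2J)\rfloor$, so that $H/4\le T\le H/2$. Let $\tau$ be the first step of the final episode at which the state is winning or the maximizer claims, with $\tau=\infty$ if there is none. For $h\le T$, let $A_h$ be the sign played if $h<\tau$, and $+1$ otherwise. Define
$$X=\frac1T\sum_{h=1}^T\mathbf 1\{A_h\ne\omega_{j(h+1)}\}.$$
Every residue appears equally often among these steps. Pair $\omega$ with $\omega^{j(h+1)}$, and recall that the two error probabilities of a test sum to at least one minus the total variation distance. The average of $\mathbb E_\omega X$ over $\omega$ is then at least $(1-0.2)/2=0.4$.

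On the other hand, fix $\omega$ and an output $\pi$ that is $\varepsilon$-optimal against $\sigma^\circ$. Step 2 gives three bounds on the first $T$ steps:

- The expected fraction of steps before $\tau$ with a wrong sign is at most $\varepsilon/(\gamma\Delta T)\le0.064$.
- The probability of a claim at a non-winning state is at most $33\varepsilon\le0.017$.
- The probability of reaching a winning state is at most $\frac32\gamma T\le0.047$.

Including the failure probability of the algorithm gives $\mathbb E_\omega X\le0.25+0.128<0.4$ for every $\omega$. This is a contradiction, so (7) is false and
$$N+H>\frac{H^{3/2}}{2\cdot10^9\,\varepsilon^2}.$$
For $H\ge10^6$ and $\varepsilon\le1/2000$, the right-hand side is at least $2H$. The theorem follows with $c=1/(4\cdot10^9)$. ∎

### A.2 Proof of Corollary 2

Take $\varepsilon=\min\{1/2000,\ \tfrac12\sqrt c\,H^{1/4}K^{-1/2}\}$, so that $KH<cH^{3/2}/\varepsilon^2$. Simulate the online algorithm against $\sigma^\circ$, and output the policy of a uniformly random episode. By Theorem 1, on some game this policy loses more than $\varepsilon$ with probability greater than $1/4$. Losses against $\sigma^\circ$ are nonnegative, so the expected regret is at least $\varepsilon K/4$. ∎

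## B Proofs for Section 4 (Step-dependent Rewards)

### B.1 Proof of Lemma 3

On $[0,2]$, define $g^\pm(y)=y\pm2\kappa(4y-y^2)$. The function $g^+$ is concave with slope in $[1,2]$, and $g^-$ is convex with slope in $[0,1]$. Moreover,
$$P_zg^\pm(V)=g^\pm(P_zV)\mp2\kappa\operatorname{Var}_zV.$$
Put $\alpha=14\kappa/H$. From (4), the slope bounds and $0\le r_h\le1$, we get
$$r_h(z)+P_zg^+(V_{h+1})\le r_h(z)+g^+(F_h(z))+2\alpha\le g^+\big(r_h(z)+F_h(z)\big)+2\alpha,$$
$$r_h(z)+P_zg^-(V_{h+1})\ge r_h(z)+g^-(F_h(z))-2\alpha\ge g^-\big(r_h(z)+F_h(z)\big)-2\alpha.$$

Let $v=\operatorname{val}_s(r_h+F_h)$. Average the first line over $b\sim\sigma_h(s)$. By Jensen's inequality, the result is at most $g^+(v)+2\alpha$ for every $a$. Likewise, the average of the second line over $a\sim\pi_h(s)$ is at least $g^-(v)-2\alpha$ for every $b$. Backward induction gives
$$V_h^{\dagger,\sigma}\le g^+(V_h)+2\alpha(H+1-h),\qquad V_h^{\pi,\dagger}\ge g^-(V_h)-2\alpha(H+1-h).$$
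When $v>1$, the first inequality uses $V_h^{\dagger,\sigma}\le1\le g^+(1)$, and the second uses the monotonicity of $g^-$.

Since $g^+-g^-\le12\kappa$ on $[0,1]$, the equilibrium gap is at most $12\kappa+4\alpha H=68\kappa$. ∎

### B.2 Proof of Theorem 4

The procedure runs $E+1$ epochs of at most $R$ rounds each, where
$$E=\lceil\log_4\beta^{-4/3}\rceil,\qquad R=\Big\lceil\log_2\frac{2(E+1)|\mathcal Q|}{\delta}\Big\rceil.$$
Put $L=\ln\big(10(E+1)R|\mathcal Q|/\delta\big)$, and let $n$ be the least multiple of $d$ with $n\ge512d^3L/\beta^2$.

At the start of an epoch, each query $q=(z_q,f_q)$ has a number $\tau_q\in[\beta^{1/3},1]$ satisfying
$$P_{z_q}f_q^4\le\tau_q^4.\tag{8}$$
Initially $\tau_q=1$. Write $\phi_q=\phi(z_q)$ and $w_q=1+f_q^2/\tau_q^2$. Then $w_q\le2\beta^{-2/3}$, and (8) gives $P_{z_q}w_q^2\le4$. The epoch will estimate both $P_{z_q}f_q$ and $P_{z_q}f_q^4$ to within $\beta\tau_q$, for every $q$.

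**Step 1. One round.** Let $\mathcal U$ be the set of queries not yet resolved in this epoch. Draw $q_1,\dots,q_n$ independently and uniformly from $\mathcal U$. Use their triples and weights as design points $t=1,\dots,n$. As design points $t=n+1,\dots,2n$, take $n/d$ copies of each anchor, with weight $1$. Draw $x_t\sim P_{z_t}$ independently.

Define $\Lambda$ by (5). For $q\in\mathcal U$, put
$$a_{q,t}(x)=w_t(x)\,\phi_q^\top\Lambda(x)^{-1}\phi_t,\qquad\hat v_q=\sum_ta_{q,t}(x_t)^2f_q(x_t)^2.$$
Declare $q$ *resolved* if $\hat v_q\le32d^3\tau_q^2/n$. In that case, record $\widehat P_{z_q}g$ for $g=f_q$ and $g=f_q^4$.

The anchors give $\Lambda(x)\succeq(n/d)I$. Hence every feature vector satisfies $\phi^\top\Lambda(x)^{-1}\phi\le d^2/n$, and
$$|a_{q,t}|\le M:=2\beta^{-2/3}d^2/n\le1.$$

**Step 2. Resolved queries are accurate.** Condition on the design. For every $x$, we have $\sum_ta_{q,t}(x)\phi_t=\phi_q$. Therefore
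$$\mathbb E\,\widehat P_{z_q}g=\sum_xg(x)\Big\langle\sum_ta_{q,t}(x)\phi_t,\;\mu(x)\Big\rangle=P_{z_q}g.$$
Let $v_q$ be the conditional mean of $\hat v_q$. Both choices of $g$ satisfy $|g|\le|f_q|$. By Lemma 10, outside an event of probability $5e^{-L}$, we have $v_q\le2\hat v_q+2M^2L$ and, for both choices,
$$|\widehat P_{z_q}g-P_{z_q}g|\le\sqrt{2v_qL}+2ML\le2\sqrt{\hat v_qL}+4ML.$$
If $q$ is resolved, the right-hand side is at most $\beta\tau_q/2+\beta^{4/3}/64\le\beta\tau_q$.

**Step 3. Half of the queries are resolved on average.** Draw $q$ uniformly from $\mathcal U$, independently of the design. Let $\Lambda_{(t)}$ be $\Lambda$ with term $t$ removed if $t\le n$, and with term $1$ removed otherwise. Set
$$y_t(x)=w_q(x)\,\phi_q^\top\Lambda_{(t)}(x)^{-1}\phi_q\le M\le1.$$
By Cauchy–Schwarz and $\Lambda\succeq\Lambda_{(t)}$,
$$a_{q,t}(x)^2\,\frac{f_q(x)^2}{\tau_q^2}\le\frac{d^2}{n}\,w_t(x)^2\,y_t(x).\tag{9}$$

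Fix $x$, and let $\Lambda'=\Lambda_{(t)}(x)+w_q(x)\phi_q\phi_q^\top$. This matrix is $(n/d)I$ plus $n$ independent, identically distributed rank-one terms. Their leverage scores sum to at most $d$. By the Sherman–Morrison formula, the score of the last term is
$$w_q(x)\,\phi_q^\top(\Lambda')^{-1}\phi_q=\frac{y_t(x)}{1+y_t(x)}\ge\frac{y_t(x)}2.$$
Exchangeability therefore gives $\mathbb E\,y_t(x)\le2d/n$.

For fixed $x$, the variable $y_t(x)$ is independent of $(z_t,w_t)$. Multiply (9) by $P_{z_t}(x)$, sum over $x$ and $t$, and take expectations. Since $P_{z_t}w_t^2\le4$, we obtain
$$\mathbb E\,\frac{\hat v_q}{\tau_q^2}\le2n\cdot\frac{d^2}n\cdot4\cdot\frac{2d}n=\frac{16d^3}n.$$
By Markov's inequality, each round at least halves the expected size of $\mathcal U$. Some query remains unresolved after $R$ rounds with probability at most $|\mathcal Q|2^{-R}$.

**Step 4. Updating the moment bounds.** Let $\hat s_q$ be the recorded estimate of $P_{z_q}f_q^4$. At the end of the epoch, define
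$$(\tau_q')^4=\min\big\{\tau_q^4,\ \max\{\beta^{4/3},\ \hat s_q+\beta\tau_q\}\big\}.$$
This preserves (8). Young's inequality gives $2\beta\tau\le\tau^4/4+2\beta^{4/3}$, so
$$(\tau_q')^4\le P_{z_q}f_q^4+2\beta^{4/3}+\tau_q^4/4.$$
After $E$ epochs we thus have $\tau_q^4\le2P_{z_q}f_q^4+4\beta^{4/3}$. The last epoch returns intervals of radius $\beta\tau_q$ around its estimates, and these have the claimed size.

Steps 2 and 3 each contribute at most $\delta/2$ to the total failure probability. The number of calls is at most $2nR(E+1)$. ∎

### B.3 Proof of Theorem 5

Set $\kappa=\varepsilon/68$, $\beta=\kappa H^{-3/4}$ and $\xi=1/\lceil dH/\kappa\rceil$. Let $\mathcal G=\{0,\xi,\dots,1\}$. For $\theta\in\mathcal G^d$, let $F_\theta(z)$ be $\langle\phi(z),\theta\rangle$ clipped to $[0,1]$, and put
$$V_{h,\theta}(s)=\min\{1,\operatorname{val}_s(r_h+F_\theta)\}.$$
Choose $\mathcal Z_0\subseteq\mathcal Z$, of size at most $(2/\xi+1)^d$, whose features form a $\xi$-net of all features in $\ell_\infty$. Apply Theorem 4 to the pairs
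$$(z,\;V_{h,\theta}-y),\qquad z\in\mathcal Z_0,\quad h\le H,\quad\theta\in\mathcal G^d,\quad y\in\mathcal G.$$
Since $\log|\mathcal Q|=O(d\log(dH/\varepsilon))$, this takes $\tilde O(d^5H^{3/2}/\varepsilon^2)$ calls. Assume that the conclusion of Theorem 4 holds.

We construct the functions in Lemma 3, starting with $F_H=0$. Suppose that $V=V_{h+1}$ belongs to the class above. For each $z\in\mathcal Z_0$, every $y\in\mathcal G$ supplies an interval for $P_zV$. Take the shortest one, with center $m(z)$ and radius $e(z)$. For the grid point $y$ nearest to $P_zV$, we have $P_z(V-y)^4\le\operatorname{Var}_zV+\xi^2$. Hence
$$e(z)\le2\beta\big((\operatorname{Var}_zV+\xi^2)^{1/4}+\beta^{1/3}\big).$$

Choose $\theta\in\mathcal G^d$ such that
$$|\langle\phi(z),\theta\rangle-m(z)|\le e(z)+d\xi\qquad\text{for all }z\in\mathcal Z_0.$$
One such choice is the rounding of $(P_{z_i^\circ}V)_{i\le d}$. Set $F_h=F_\theta$, so that $V_h=V_{h,\theta}$ again belongs to the class.

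Replacing any triple by its neighbor in $\mathcal Z_0$ changes each of $\langle\phi(z),\theta\rangle$, $P_zV$ and $P_zV^2$ by at most $d\xi$. It therefore changes the variance by at most $3d\xi$. For all $z\in\mathcal Z$, it follows that
$$|F_h(z)-P_zV|\le4\beta(\operatorname{Var}_zV+4d\xi)^{1/4}+4\beta^{4/3}+3d\xi.$$
By the AM–GM inequality, for $v\ge0$,
$$4\beta v^{1/4}\le\kappa v+3\beta^{4/3}\kappa^{-1/3}=\kappa v+3\kappa/H.$$
Both $\beta^{4/3}$ and $d\xi$ are at most $\kappa/H$. Thus (4) holds, and Lemma 3 completes the proof. ∎

## C Proofs for Section 5 (Stationary Rewards)

### C.1 Proof of Lemma 6

Let $Y$ and $Y'$ be independent copies of $V(x)$ with $x\sim P_z$. Write $m=\mathbb EY$ and $D=\mathbb E|Y-m|$.

Each summand of $\Phi_V$ is convex, so its Jensen gap is nonnegative. Since $\rho\ge P_z$ by (2),
$$P_z\Phi_V(V)-\Phi_V(m)\ge\mathbb E\big[\psi(Y-Y')-\psi(m-Y')\big].$$
Taylor's theorem gives
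$$\psi(Y-Y')-\psi(m-Y')\ge\psi'(m-Y')(Y-m)+\frac{(Y-m)^2}{2(|Y-m|+|Y'-m|+1/H)}.$$
The linear term has mean zero by independence. By Cauchy–Schwarz, the mean of the last term is at least
$$\frac{D^2}{4D+2/H}\ge\frac14\Big(D-\frac1H\Big).\qquad∎$$

### C.2 Proof of Proposition 7

We first treat a single function supported on a set that may be rare.

**Lemma 9.** *Let $R\subseteq\mathcal S$, $|f|\le\mathbf 1_R$, $\alpha\in(0,1]$, $\zeta\in(0,1/8]$ and $L\ge1$. With $O(d^3L/(\zeta^2\alpha))$ calls one can compute, for all $z$, an interval that contains $P_zf$ and has length at most $4\zeta(P_z(R)+\alpha)$. The failure probability is $O(d\log(2/\alpha)e^{-L})$.*

*Proof.* Write $p(z)=P_z(R)$ and $\alpha_k=2^{-k}$. Stage $k$ starts with a function $u$ satisfying
$$p+\alpha_k\le u\le2(p+\alpha_k).\tag{10}$$
At stage $0$ we take $u=2$.

Choose a spanner $z_1,\dots,z_d$ of the vectors $\phi(z)/u(z)$, using the anchors at stage $0$. Draw $m=\lceil4d^2L/(\zeta^2\alpha_k)\rceil$ samples at each $z_i$. By Lemma 10, the empirical means of $f$ and $\mathbf 1_R$ at $z_i$ have error at most
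$$\sqrt{2p(z_i)L/m}+2L/m\le\zeta u(z_i)/d.$$
Every feature vector can be written as
$$\phi(z)=u(z)\sum_it_i\,\frac{\phi(z_i)}{u(z_i)},\qquad|t_i|\le1.$$
Taking the same combination of the empirical means estimates both $P_zf$ and $p(z)$ to within $\zeta u(z)$.

Let $\hat p$ be the estimate of $p$, and put $u'=\hat p+\zeta u+\alpha_{k+1}$. Then
$$p+\alpha_{k+1}\le u'\le p+\alpha_{k+1}+2\zeta u\le(1+8\zeta)(p+\alpha_{k+1}),$$
which gives (10) for the next stage. Stop after the first stage with $\alpha_k\le\alpha$, and return intervals of radius $\zeta u(z)$. The sample sizes form a geometric series. ∎

**Step 1. A decomposition by scale.** Let $C_n=\sum_{k=1}^n\|V_k-V_{k-1}\|_\infty$. Let $\ell_*$ be the power of two in $[1/H,2/H)$. For a dyadic scale $\ell\in[\ell_*,1]$, an *$\ell$-window* is a maximal run of indices $n$ on which $\lfloor C_n/\ell\rfloor$ is constant. The windows are nested across scales, and there are at most $2B/\ell$ of them at scale $\ell$.

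Fix $n$, and let $U_\ell$ be the first function in its $\ell$-window. Then
$$\|V_n-U_\ell\|_\infty\le\ell,\qquad\|U_\ell-U_{2\ell}\|_\infty\le2\ell.$$
For a center $y\in\ell_*\mathbb Z\cap[0,1]$, define
$$y_\ell=\ell\lfloor y/\ell\rfloor,\qquad R_\ell=\{x:|U_\ell(x)-y_\ell|>3\ell\},\qquad G_\ell=(U_\ell-y_\ell)\mathbf 1_{R_\ell}.$$
We have $G_1=0$. Since $|y-y_\ell|\le\ell$ and $|y_\ell-y_{2\ell}|\le\ell$, the triangle inequality gives
$$R_{2\ell}\subseteq R_\ell\subseteq\{|V_n-y|>\ell\},\qquad|V_n-y-G_\ell|\le5\ell.$$
Put $f_\ell=G_\ell-G_{2\ell}$ and $f_*=V_n-y-G_{\ell_*}$. Then
$$V_n=y+\sum_{\ell_*\le\ell\le1/2}f_\ell+f_*,\qquad|f_\ell|\le15\ell\,\mathbf 1_{R_\ell},\qquad|f_*|\le10/H.\tag{11}$$
The pair $(R_\ell,f_\ell)$ depends only on the $\ell$-window and on $y_\ell$. In particular, it is known when the window begins.

**Step 2. Sampling in a window.** Set $\zeta=\eta/(1240\log_2H)$ and $\alpha=1/(H\ell)$. When an $\ell$-window with $\ell\le1/2$ begins, run stage $0$ of Lemma 9 on $(R_\ell,f_\ell/(15\ell))$ for every value of $y_\ell$. Use one shared batch of fresh anchor samples. All the resulting estimates have error at most $2\zeta\le1/4$.

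Call $y_\ell$ *active* if the estimate of $P_z(R_\ell)$ is at most $1/2$ for some $z$. For each active value, run all of Lemma 9 with fresh samples. For an inactive value, $P_z(R_\ell)\ge1/4$ for all $z$, and we keep the stage-$0$ intervals. In both cases we obtain intervals for $P_zf_\ell$ of length at most
$$240\,\zeta\big(\ell\,P_z(R_\ell)+1/H\big).\tag{12}$$

Few values are active. For an active $y_\ell$, (2) gives $\rho(\mathcal S\setminus R_\ell)\ge1/4$. Each state lies outside $R_\ell$ for at most seven values of $y_\ell$. Since $\rho(\mathcal S)=d$, there are at most $28d$ active values.

A window therefore costs $O(d^4H\ell L/\zeta^2)$ calls, and a scale costs $O(Bd^4HL/\zeta^2)$.

**Step 3. Assembling the estimate.** At each $n$, run stage $0$ with $R=\mathcal S$ on $Hf_*/10$, using one fresh batch for all $y$. This gives intervals for $P_zf_*$ of length $40\zeta/H$, at a total cost of $O(d^3HL/\zeta^2)$ calls.

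Adding intervals according to (11) gives one interval for $P_zV_n$ for each $y$. Let $F_n(z)$ be the largest of their lower endpoints, or zero if that is larger. Then $0\le F_n(z)\le P_zV_n$.

For the lower bound, take $y$ within $\ell_*$ of $P_zV_n$. Summing over dyadic scales gives
$$\sum_\ell\ell\,P_z(R_\ell)\le2P_z|V_n-y|\le2D_zV_n+4/H.$$
There are at most $\log_2H$ scales in (11). By (12), the interval for this $y$ has length at most
$$\zeta\Big(480D_zV_n+\frac{1000+240\log_2H}{H}\Big)\le\eta\Big(D_zV_n+\frac1H\Big).$$

Every function is fixed before the samples that estimate it are drawn. There are at most $H$ windows per scale, so only $\operatorname{poly}(d,H)$ empirical means are used. A union bound with $L=O(\log(dH/\delta))$ covers them all. We halt the procedure if more than $28d$ values are active, which happens only on the failure event. ∎

### C.3 Proof of Theorem 8

**Step 1. The caps.** By construction, $0\le V_n-V_{n-1}\le c_{n-1}$. Let $L=\ln(4H/\delta)$. Draw $\lceil2dc_{n-1}HL\rceil$ samples from $\rho/d$ by calling the simulator at uniformly random anchors. Let $\hat\Delta_n$ be $d$ times the empirical mean of $V_n-V_{n-1}$.

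By Lemma 10, with probability at least $1-\delta/2$, for all $n$,
$$\Delta_n\le2\hat\Delta_n+1/H\qquad\text{and}\qquad\hat\Delta_n\le2\Delta_n+1/H.$$
The choice $c_n=6\hat\Delta_n+4/H$ then lies in the range required by Algorithm 1.

As long as the iterates lie in $[0,1]$, we have $\sum_n\Delta_n\le d$. Hence
$$\sum_nc_n\le1+12d+10\le B.$$
The caps therefore cost $\tilde O(d^2H)$ calls, and Proposition 7 applies with failure probability $\delta/2$. We halt if an iterate leaves $[0,1]$ or the caps sum to more than $B$. From now on, assume that no estimate fails.

**Step 2. The maximizer's guarantee.** We show by induction that, for $n\ge1$ and all $s$ and $b$,
$$V_n(s)\le\mathbb E_{a\sim\pi_n(s)}\big[r(z)+P_zV_{n-1}\big].\tag{13}$$
If (13) holds up to $n$, then $V_n\le V_n^{\pi,\dagger}\le1$. For $n<H$, assumption (1) also gives
$$0\le r(z)+F_n(z)\le r(z)+P_zV_n^{\pi,\dagger}\le1.$$
Thus the algorithm does not halt early. At $n=0$, these bounds show that both players use their new strategies.

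If $v\ge V_n(s)$, then $V_{n+1}(s)\le v$. In this case (13) for $n+1$ follows from the optimality of $\pi'$ and from $F_n(z)\le P_zV_n$. Otherwise, both the value and the strategy at $s$ are unchanged, and (13) for $n+1$ follows from $V_n\ge V_{n-1}$.

**Step 3. A concave transformation.** Set $\kappa=8\eta=\varepsilon/(3d\lambda)$. On $[0,1]$, define
$$g_n(y)=y+\kappa\big(d\lambda y-\Phi_{V_n}(y)\big)+\kappa\lambda\,\rho(V_n)+\frac{\kappa n}H.$$
Each $g_n$ is concave with slope in $[1,2]$, and $g_0(0)=0$. Since $|\Phi_{V_n}-\Phi_{V_{n-1}}|\le\lambda\Delta_n$ and $2\kappa\lambda\le1$,
$$\kappa/H\le g_n-g_{n-1}\le\Delta_n+1/H.\tag{14}$$
Lemma 6 and Proposition 7 give, respectively,
$$P_zg_n(V_n)\le g_n(P_zV_n)-\frac\kappa4\Big(D_zV_n-\frac1H\Big),$$
$$g_n(P_zV_n)\le g_n(F_n(z))+\frac\kappa4\Big(D_zV_n+\frac1H\Big).$$
When these are combined, the deviation terms cancel. Using $r\ge0$ and $g_n'\ge1$, we conclude that
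$$r(z)+P_zg_n(V_n)\le g_n\big(r(z)+F_n(z)\big)+\kappa/H.\tag{15}$$

**Step 4. The minimizer's guarantee.** We show by induction that, for $0\le n<H$ and all $s$ and $a$,
$$\mathbb E_{b\sim\sigma_{n+1}(s)}\big[r(z)+P_zg_n(V_n)\big]\le g_{n+1}\big(V_{n+1}(s)\big).\tag{16}$$

Suppose first that $v\le V_n(s)+c_n$, which includes the case $n=0$. Then $\sigma_{n+1}(s)=\sigma'$ and $v\le V_{n+1}(s)$. By (15) and Jensen's inequality, the left-hand side of (16) is at most $g_n(v)+\kappa/H$. Now (14) gives (16).

Otherwise, $\sigma_{n+1}(s)=\sigma_n(s)$ and $V_{n+1}(s)=V_n(s)+c_n$. The slope bound, (14) and (2) imply that
$$P_z\big[g_n(V_n)-g_{n-1}(V_{n-1})\big]\le3\Delta_n+1/H\le c_n.$$
By the induction hypothesis, the left-hand side of (16) is at most
$$g_n(V_n(s))+c_n\le g_n\big(V_n(s)+c_n\big)\le g_{n+1}\big(V_{n+1}(s)\big).$$

Iterating (13) and (16) shows that, with $H$ steps remaining, $\pi$ guarantees at least $V_H$ and $\sigma$ concedes at most $g_H(V_H)$. Since $\lambda\ge1$,
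$$g_H(V_H)-V_H\le2\kappa d\lambda+\kappa\le\varepsilon.$$
The number of calls is $\tilde O(Bd^4H/\eta^2)=\tilde O(d^7H/\varepsilon^2)$. ∎

## D Supporting Lemmas

We use the following standard forms of the Bernstein and multiplicative Chernoff inequalities; see [3, Chapter 2].

**Lemma 10.** *Let $Y_1,\dots,Y_m$ be independent, let $S=\sum_tY_t$, and let $L>0$.*

1. *If $|Y_t|\le M$ and $\sum_t\mathbb EY_t^2\le v$, then with probability at least $1-2e^{-L}$,*
$$|S-\mathbb ES|\le\sqrt{2vL}+2ML.$$
2. *If $0\le Y_t\le M$, then each of the inequalities*
$$\mathbb ES\le2S+2ML\qquad\text{and}\qquad S\le2\,\mathbb ES+2ML$$
*holds with probability at least $1-e^{-L}$.*
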